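# Denoising without Deconvolution: A Rate Dichotomy for Empirical Bayes under Light-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the posterior mean of a latent variable can be learned from $N$ observations contaminated by known additive noise. The latent distribution is arbitrary apart from a bound on an exponential moment. The noise has tails of order at most $\exp(-c|u|^{\gamma})$ for some $\gamma>1$. Its density either has a rapidly decreasing Fourier transform or, in one dimension, is a finite mixture of bounded unimodal densities. We prove that only two rates then occur: the minimax excess mean squared error is $N^{-1+o(1)}$ if the noise is normal, and $N^{-1/2+o(1)}$ otherwise. A denoiser based on the convolutional maximum mean discrepancy, with one fixed kernel, attains the second rate however smooth the noise is and wherever its characteristic function vanishes. For supersmooth noise, its excess error on any region where the observed density is bounded below is $N^{-1}$ up to logarithmic factors; the earlier guarantee for this approach was logarithmic in $N$. The upper bounds follow from a stability inequality that holds for every noise density with an exponential moment. The lower bound comes from the complex zeros of the moment generating function.

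**Key Words:** Deconvolution; Empirical Bayes; Maximum mean discrepancy; Measurement error; Minimax regret; Tweedie's formula.

## 1 Introduction

A catalogue of noisy measurements is used to learn about a population and to correct the individual entries. Empirical Bayes methods join these tasks: they estimate the latent distribution and replace each measurement by the resulting posterior mean (Robbins, 1956). The first step is a deconvolution, and for smooth noise its accuracy improves only logarithmically with the sample size (Fan, 1991). Under normal noise the second step escapes this difficulty. Tweedie's formula expresses the posterior mean through the observed density and its gradient (Efron, 2011), and the excess mean squared error, or regret, can be made almost as small as $N^{-1}$ (Jiang and Zhang, 2009).

Rounding errors and errors with a random, unrecorded variance are not normal. For such noise, Vashistha et al. (2026a) introduced the convolutional maximum mean discrepancy (convMMD), which fits a latent model by comparing its noise-convolved version with the data. They proved $N^{1/2}$-consistency in parametric models. Vashistha et al. (2026b) extended the method to nonparametric denoising. They bound the denoising error by the deconvolution error, which gives a logarithmic rate for supersmooth noise, and they suggest that Tweedie's formula might yield more in the normal case. This leaves a basic question: outside the normal case, does denoising require deconvolution, and what is its true rate?

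*Main idea.* Let $\varphi_p$ and $\varphi_m$ be the latent and noise characteristic functions. The data estimate the product $\varphi_p\varphi_m$. Deconvolution asks for $\varphi_p$, whereas the posterior mean needs only $(\nabla\varphi_p)\varphi_m$. If a product of two bounded analytic functions is small, it stays small when one factor is differentiated. Hence no division by $\varphi_m$ is needed, even in the analysis.

*Theoretical properties.* Throughout, the latent distribution and the noise have exponential moments, and the noise has a density.

1. The numerator of the posterior mean is stable in convMMD up to a logarithmic factor, with no further condition on the noise (Theorem 1).
2. The convMMD denoiser has regret at most $N^{-1/2+o(1)}$ for univariate finite mixtures of bounded unimodal noise densities, and for rapidly decreasing $\varphi_m$ in any dimension. For supersmooth noise, the regret on a region where the observed density is bounded below is at most $N^{-1}$ times a power of $\log N$ (Theorems 2 and 3).
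3. For every non-normal noise law with tails of order $\exp(-c|u|^\gamma)$, $\gamma>1$, no method has worst-case regret below $N^{-1/2-o(1)}$. Each method also suffers this regret infinitely often at a single fixed latent distribution (Theorem 4).
4. Among noise laws covered by both 2 and 3, the minimax exponent is therefore $1$ for normal noise and $1/2$ for all others (Theorem 5).

*Related work.* For normal noise, nearly parametric regret was obtained by Li et al. (2005), Jiang and Zhang (2009) and Saha and Guntuboyina (2020). Soloff et al. (2025) allow unequal, observed variances, and Polyanskiy and Wu (2021) give lower bounds. The normal half of our dichotomy is thus essentially known; we include a short proof for our class of latent distributions. Fox (1978) and Pensky (1997) study empirical Bayes rules for other location families. Raphan and Simoncelli (2011) generalize Tweedie's formula through the Fourier multiplier $\nabla\varphi_m/\varphi_m$, which is singular at zeros of $\varphi_m$. Real zeros are known to affect deconvolution rates (Hall and Meister, 2007), whereas our lower bound also uses zeros off the real axis. The basic inequality for minimum discrepancy estimators that we use is that of Briol et al. (2019) and Chérief-Abdellatif and Alquier (2022). To our knowledge, the stability inequality and the minimax rate for non-normal noise are new.

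*Scope.* The noise law is known and the dimension is fixed. As in Vashistha et al. (2026a), heteroscedastic noise enters through its marginal law, so individual noise parameters are not observed. Polynomial tails are not covered, and we have not optimized logarithmic factors. Proofs are in the Supplementary Material.

## 2 Method

### 2.1 Background

Let $\mathcal P_K$ be the set of probability measures $p$ on $\mathbb R^d$ with $\int e^{|x|/K}p(dx)\le 2$. We identify a density with the measure it defines, and write $\varphi_\nu(t)=\int e^{it^{\mathrm T}x}\nu(dx)$.

**Assumption 1 (Noise model).** We observe $\widetilde W_i=W_i+U_i$ for $i=1,\dots,N$, where all the variables are independent. The $W_i$ have an unknown law $p\in\mathcal P_K$, with $K$ given. The $U_i$ have a known density $m$, which belongs to $\mathcal P_{K'}$ for some $K'$.

Define
$$
f_p(y)=\int m(y-x)\,p(dx),\qquad g_p(y)=\int x\,m(y-x)\,p(dx).
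$$
Then $f_p$ is the observed density and $\delta_p=g_p/f_p$ is the posterior mean. For a new pair $(W,\widetilde W)$, the regret of a rule $\delta$ is
$$
\mathrm{Reg}(\delta,p)=E|\delta(\widetilde W)-W|^2-E|\delta_p(\widetilde W)-W|^2=\int|\delta-\delta_p|^2f_p .
$$
The minimax regret is
$$
\mathcal R_N=\inf_{\widehat\delta}\sup_{p\in\mathcal P_K}E\{\mathrm{Reg}(\widehat\delta,p)\},
$$
where the infimum is over all rules computed from the $N$ observations.

We take $N\ge3$ and put $\ell=\log N$. Positive constants $c$ and $C$ depend only on $d$, $K$ and $m$, and may change from line to line.

### 2.2 Denoising with convMMD

We use a mixture of Gaussian kernels over all dyadic bandwidths at most one,
$$
k(y,y')=\sum_{j\ge0}(1+j)^{-2}\exp(-4^j|y-y'|^2/2).
$$
This kernel is bounded by $2$ and depends on neither $N$ nor $m$. Its spectral density $\lambda$ satisfies
$$
c\le \lambda(t)\,(1+|t|)^d\log^2(e+|t|)\le C. \tag{1}
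$$
For a finite signed or vector-valued measure $\nu$, let $\|\nu\|_k^2=\int|\varphi_\nu|^2\lambda$. The discrepancy of Vashistha et al. (2026a) is
$$
\mathrm{convMMD}(p,q,m)=\|f_p-f_q\|_k .
$$

Let $P_N$ be the empirical measure of the observations. Let $\widehat q\in\mathcal P_K$ be any measurable choice with
$$
\|P_N-f_{\widehat q}\|_k\le\inf_{q\in\mathcal P_K}\|P_N-f_q\|_k+N^{-1/2}.
$$
The minimization problem is convex in $q$. For $q\in\mathcal P_K$ define the stabilized posterior mean
$$
\delta_{q,N}(y)=\frac{\int_{|x|\le L}x\,m(y-x)\,q(dx)}{N^{-2}+f_q(y)},\qquad L=4K\ell .
$$
The convMMD denoiser is $\widehat\delta_N=\delta_{\widehat q,N}$.

### 2.3 Properties

The fitting criterion controls the denominator of the posterior mean. Our first result shows that it also controls the numerator.

**Theorem 1 (Stability).** *Under Assumption 1, for all $p,q\in\mathcal P_K$ and all integers $n\ge1$,*
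$$
\|g_p-g_q\|_k\le C\{n^3\,\mathrm{convMMD}(p,q,m)+e^{-n}\}.
$$
*The constant depends only on $d$, $K$ and $K'$.*

A small discrepancy $\varepsilon$ thus gives an error of order at most $\varepsilon\log^3(1/\varepsilon)$ in the numerator. Neither the decay nor the zeros of $\varphi_m$ enter. Theorem 1 takes the place of Tweedie's formula in what follows.

*Remark 1.* The qualitative version needs no tail condition on the noise. Suppose that $p$ and $q$ have first moments and $f_p=f_q$. Then $\varphi_p-\varphi_q$ vanishes on the open set $\{\varphi_m\ne0\}$. Its gradient vanishes there too, so $g_p=g_q$. The posterior mean is therefore identified even when the latent distribution is not.

We consider two kinds of noise density.

**Assumption 2 (Unimodal components).** We have $d=1$, and $m$ is a finite mixture of bounded unimodal densities.

**Assumption 3 (Smooth noise).** For every $j$, $|\varphi_m(t)|=O(|t|^{-j})$ as $|t|\to\infty$.

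Assumption 2 allows jumps. It holds for every bounded density with finitely many monotone pieces.

**Theorem 2.** *Under Assumptions 1 and 2, for all $p,q\in\mathcal P_K$,*
$$
\mathrm{Reg}(\delta_{q,N},p)\le C\ell^8\{\mathrm{convMMD}(p,q,m)+N^{-1}\}.
$$
*Consequently, $\sup_{p\in\mathcal P_K}E\{\mathrm{Reg}(\widehat\delta_N,p)\}\le C\ell^8N^{-1/2}$.*

The first bound is deterministic. It applies to any fitted $q\in\mathcal P_K$, including a mixture model or a normalizing flow trained by stochastic gradient descent.

**Theorem 3.** *Let Assumption 1 hold, let $m$ be square integrable, and put*
$$
s_N^2=\min_{1\le T\le N}\Big\{\frac{T^d}{N}+\int_{|t|>T}|\varphi_m(t)|^2dt\Big\}.
$$
*For all $p\in\mathcal P_K$ and $0<a\le1$,*
$$
E\{\mathrm{Reg}(\widehat\delta_N,p)\}\le C\ell^{5+d/2}s_N,\qquad
E\int_{\{f_p\ge a\}}|\widehat\delta_N-\delta_p|^2f_p\le \frac{C\ell^8s_N^2}{a}.
$$
*Under Assumption 3, $s_N=N^{-1/2+o(1)}$. If $|\varphi_m(t)|\le C\exp(-c|t|^{\alpha})$ for some $\alpha>0$, then $s_N^2\le C\ell^{d/\alpha}/N$.*

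These bounds improve as the noise becomes smoother, which is the opposite of what happens in deconvolution. The second bound covers the loss in Theorem 3.7 of Vashistha et al. (2026b), namely the regret on a compact set where $f_p$ is bounded below. For supersmooth noise they obtain a negative power of $\log N$, assuming a Sobolev latent density. With exponential moments in place of latent smoothness, we obtain $N^{-1}$ times a power of $\log N$.

### 2.4 Minimax rates

The overall bound $N^{-1/2+o(1)}$ is slower than the rate known for normal noise. We now show that the loss is unavoidable.

**Assumption 4 (Light tails).** For some $c>0$ and $\gamma>1$, $E\{\exp(c|U|^\gamma)\}<\infty$.

**Theorem 4 (Lower bound).** *Let Assumptions 1 and 4 hold, and suppose that $m$ is not a normal density.*

*(i) For all large $N$, $\mathcal R_N\ge N^{-1/2}\exp(-C\ell^{1/\gamma})$.*

*(ii) For every sequence of estimated rules, there is one $p\in\mathcal P_K$ at which the expected regret is at least $N^{-1/2}\exp(-C\ell^{1/\gamma})$ for infinitely many $N$.*

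*(iii) If $U$ is bounded, then $\mathcal R_N\ge cN^{-1/2}$ for large $N$. This remains true when $p$ is required to be supported in a fixed, sufficiently large ball.*

The mechanism is as follows. The moment generating function of such noise has a complex zero, which produces an oscillating function that convolution with $m$ annihilates. We place this oscillation in a region of latent mass about $N^{-1/2}$ and cut it off inside a much more populated surrounding shell. The oscillation changes the posterior mean at the centre of the region. It changes the observed density appreciably only near the shell, where sampling error hides it. The normal moment generating function has no zeros, and the construction is then impossible.

**Proposition 1.** *Under Assumption 1, if $m$ is normal, then $cN^{-1}\le\mathcal R_N\le C\ell^CN^{-1}$ for large $N$. The upper bound also holds if $d=1$ and $U$ is the sum of a nondegenerate normal variable and an independent Poisson variable.*

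Theorems 2–4 and Proposition 1 together give our main result.

**Theorem 5 (Rate dichotomy).** *Let Assumptions 1 and 4 hold, together with Assumption 2 or Assumption 3. Then*
$$
\lim_{N\to\infty}\frac{\log(1/\mathcal R_N)}{\log N}=
\begin{cases}1,& m\text{ normal},\\ 1/2,&\text{otherwise}.\end{cases}
$$
*In the second case the convMMD denoiser attains the exponent.*

The Poisson example in Proposition 1 shows that Assumption 4 cannot be weakened to finiteness of the moment generating function everywhere.

*Example 1.* For uniform noise on an interval, $cN^{-1/2}\le\mathcal R_N\le C\ell^8N^{-1/2}$. The same bounds hold for triangular and two-sided truncated normal noise.

*Example 2.* Let $U$ be centred normal with an unobserved standard deviation drawn uniformly from $[1,1+\epsilon]$. The choice $\epsilon=1/2$ is a simulation design of Vashistha et al. (2026a). The minimax regret is $N^{-1+o(1)}$ at $\epsilon=0$ and $N^{-1/2+o(1)}$ for every fixed $\epsilon>0$. Here $\varphi_m$ is positive on the real line, so the slower rate is due entirely to non-real zeros.

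*Remark 2.* The slow rate is not confined to latent distributions with exponential tails. Suppose that the noise is non-normal with $\gamma=2$, and replace $\mathcal P_K$ by the class with $\int\exp(|x|^2/K^2)\,p(dx)\le2$. For large $K$, the proof of Theorem 4 gives the lower bound $N^{-1/2-C_0/K^2-o(1)}$, where $C_0$ depends only on $m$.

## 3 Discussion

Within the classes considered, denoising does not inherit the ill-posedness of deconvolution. Matching the noisy distribution in one fixed kernel norm gives the optimal exponent for every non-normal noise law in Theorem 5. The nearly parametric worst-case regret familiar from the normal model is, in contrast, lost under arbitrarily small departures from normality.

The least favourable distributions contain sparse regions enclosed by denser ones. Theorem 3 shows that, for smooth noise, the slow rate arises only where the observed density is small. Our lower bound does not cover unbounded noise combined with a latent distribution on a fixed compact set. Nor does it cover Laplace noise, for which Theorem 2 gives an upper bound only. We leave the exact rates in these cases open, along with those for heavy tails and for rough noise in several dimensions.

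# Supplementary Material

## S1 Proofs of theoretical results

### S1.1 Preliminaries

The spectral density of $k$ is
$$
\lambda(t)=\sum_{j\ge0}(1+j)^{-2}(2\pi4^j)^{-d/2}\exp\{-|t|^2/(2\cdot4^j)\}.
$$
Let $j_0$ be the least integer with $2^{j_0}\ge1+|t|$. The term $j=j_0$ gives the lower bound in (1). Relative to that term, the term $j_0+i$ is at most $C2^{-id}$, and the term $j_0-i$ is at most $C(1+i)^22^{id}\exp(-c4^i)$. Summing gives the upper bound.

Put $\widehat\varepsilon=\mathrm{convMMD}(p,\widehat q,m)$. Since $p\in\mathcal P_K$, the triangle inequality gives $\widehat\varepsilon\le2\|P_N-f_p\|_k+N^{-1/2}$. Independence and $k\le 2$ give $E\|P_N-f_p\|_k^2\le2/N$. Hence
$$
E(\widehat\varepsilon^{\,2})\le18/N. \tag{S1}
$$

### S1.2 Proof of Theorem 1

The next lemma rests on the classical polynomial inequalities of Nikolskii and Schur type; see Borwein and Erdélyi (1995). We give the full argument.

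**Lemma S1.** *Let $F$ and $G$ be analytic and bounded in modulus by one on $\{|z|<8\}$. With $\|\cdot\|$ the norm of $L^2[-1,1]$, for every integer $n\ge1$,*
$$
\|F'G\|\le12n^3\|FG\|+Ce^{-n},
$$
*where $C$ is an absolute constant.*

*Proof.* Let $S$ be a polynomial of degree less than $2n$. The $j$th orthonormal Legendre polynomial is bounded by $(j+1/2)^{1/2}$ on $[-1,1]$. By the Cauchy–Schwarz inequality, $\sup_{[-1,1]}|S|^2\le2n^2\|S\|^2$.

For any $z_0\in\mathbb C$, the set $\{t\in[-1,1]:|t-z_0|\le1/(8n^2)\}$ has length at most $1/(4n^2)$. It therefore carries at most half of $\|S\|^2$. Integrating over its complement gives
$$
\|S\|\le 12n^2\|(t-z_0)S\|. \tag{S2}
$$

Let $P$ and $Q$ have degree at most $n$. If $P\ne0$, then $P'Q$ is the sum of the polynomials $PQ/(t-z_0)$ over the zeros $z_0$ of $P$, counted with multiplicity. By (S2),
$$
\|P'Q\|\le12n^3\|PQ\|,
$$
and this is trivial if $P=0$.

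Now take $P$ and $Q$ to be the Taylor polynomials of degree $n$ of $F$ and $G$. The $j$th Taylor coefficients have modulus at most $8^{-j}$. On $[-1,1]$ we therefore have $|F'G-P'Q|\le C4^{-n}$ and $|FG-PQ|\le C8^{-n}$. The lemma follows. ∎

*Proof of Theorem 1.* Put $D=\varphi_q-\varphi_p$. The Fourier transforms of $f_q-f_p$ and $g_q-g_p$ are $D\varphi_m$ and $-i(\nabla D)\varphi_m$.

Let $\varrho=1/\{8\max(K,K')\}$ and let $e_j$ be a coordinate vector. For each $t\in\mathbb R^d$, the exponential moment bounds show that
$$
F(z)=D(t+\varrho ze_j)/4,\qquad G(z)=\varphi_m(t+\varrho ze_j)/2
$$
satisfy the conditions of Lemma S1. Thus
$$
\int_{-1}^1|(\varphi_m\partial_jD)(t+\varrho se_j)|^2ds\le Cn^6\int_{-1}^1|(\varphi_mD)(t+\varrho se_j)|^2ds+Ce^{-2n}.
$$
Multiply by $\lambda(t)$ and integrate over $t$. By (1), the ratio $\lambda(t+\varrho se_j)/\lambda(t)$ is bounded above and below for $|s|\le1$. Also $\int\lambda\le2$. Fubini's theorem therefore gives
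$$
\int|\varphi_m\partial_jD|^2\lambda\le Cn^6\int|\varphi_mD|^2\lambda+Ce^{-2n}.
$$
Summing over $j$ completes the proof. ∎

### S1.3 Proofs of Theorems 2 and 3

We begin with a reduction common to both theorems. In both, $m$ is square integrable. Fix $p,q\in\mathcal P_K$ and write
$$
\rho=N^{-2},\quad u=f_q-f_p,\quad v=g_q-g_p,\quad \varepsilon=\|u\|_k,\quad \Delta=\delta_{q,N}-\delta_{p,N}.
$$
Then $|\delta_{q,N}|\le L$ and $|\Delta|\le2L$. Theorem 1 with $n=\lceil\ell\rceil$, and the bounded first moments in $\mathcal P_K$, give
$$
\|v\|_k\le C(\ell^3\varepsilon+N^{-1}),\qquad |\varphi_u|+|\varphi_v|\le C|\varphi_m|. \tag{S3}
$$

By the choice of $L$, every $q\in\mathcal P_K$ satisfies $\int_{|x|>L}(1+|x|^2)\,q(dx)\le CN^{-2}$. Choose a centred ball $B$ of radius $C\ell$ with $\mathrm{pr}(\widetilde W\notin B)\le CN^{-2}$ for all $p\in\mathcal P_K$. Directly from the definitions,
$$
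|\delta_p(y)-\delta_{p,N}(y)|\le E\{|W|1(|W|>L)\mid\widetilde W=y\}+\frac{L\rho}{f_p(y)+\rho}.
$$
Apply Jensen's inequality to the first term, and $\rho^2f_p/(f_p+\rho)^2\le\min(\rho,f_p)$ to the second. This yields
$$
\int|\delta_p-\delta_{p,N}|^2f_p+\int_{B^c}|\Delta|^2f_p\le C\ell^{d+2}N^{-2}\le C/N. \tag{S4}
$$

The definition of $\delta_{q,N}$ also gives the identity
$$
(f_p+\rho)\Delta=v-\delta_{q,N}u-w,\qquad w(y)=\int_{|x|>L}x\,m(y-x)\,(q-p)(dx). \tag{S5}
$$
Both the $L^1$ and $L^2$ norms of $w$ are at most $CN^{-2}$. Put $\psi_1=\Delta1_B$ and $\psi_2=\Delta^{\mathrm T}\delta_{q,N}1_B$. Take the inner product of (S5) with $\psi_1$, integrate, and use (S4). We obtain
$$
\mathrm{Reg}(\delta_{q,N},p)\le2\Big|\int\psi_1^{\mathrm T}v\Big|+2\Big|\int\psi_2u\Big|+C/N. \tag{S6}
$$

*Proof of Theorem 3.* For $1\le T\le N$, Plancherel's identity, (1) and (S3) give
$$
\|v\|_2^2\le CT^d\ell^2\|v\|_k^2+C\int_{|t|>T}|\varphi_m|^2,
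$$
and the same bound holds for $u$. Take $q=\widehat q$, and let $T$ attain the minimum defining $s_N$. By (S1) and (S3),
$$
E\|u\|_2^2\le C\ell^2s_N^2,\qquad E\|v\|_2^2\le C\ell^8s_N^2 .
$$
We have $\|\psi_1\|_2\le C\ell^{1+d/2}$, $\|\psi_2\|_2\le C\ell^{2+d/2}$ and $s_N^2\ge1/N$. The first claim now follows from (S6) and the Cauchy–Schwarz inequality.

For the second claim, (S5) gives
$$
\int_{\{f_p\ge a\}}|\Delta|^2f_p\le\frac1a\int|\Delta|^2f_p^2\le\frac3a\big(\|v\|_2^2+L^2\|u\|_2^2+\|w\|_2^2\big).
$$
Take expectations and use (S4).

The two bounds on $s_N$ follow by taking $T=N^{\epsilon}$ with $\epsilon>0$ arbitrarily small, and $T=C\ell^{1/\alpha}$, respectively. ∎

For noise with jumps, we use the regularity of the denoiser itself.

**Lemma S2.** *Under Assumptions 1 and 2, the total variation of $\delta_{q,N}$ on $B$ is at most $C\ell^3$ for every $q\in\mathcal P_K$, for a suitable version of $m$.*

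*Proof.* Split each unimodal component at a mode. Then a version of $m$ is a finite sum of translates and reflections of functions $m_0$ of the following kind: $m_0$ is bounded, vanishes on $(-\infty,0)$, is nonincreasing on $[0,\infty)$, and has positive integral. The choice of version does not affect the regret. Choose $r_0>0$ with $m_0(r_0)>0$ for all these functions.

Let $\nu$ be a finite positive measure and $I=[s,s+r_0]$. For $y\in I$,
$$
(\nu*m_0)(y)=\int_{x<s}m_0(y-x)\,\nu(dx)+m_0(0)\,\nu([s,y])-\int_{[s,y]}\{m_0(0)-m_0(y-x)\}\,\nu(dx).
$$
Each of the three terms is nonnegative and monotone in $y\in I$. Each is also at most $C(\nu*m_0)(y)$, because $(\nu*m_0)(y)\ge m_0(r_0)\,\nu([s,y])$.

Apply this with $\nu=q$, and with $\nu$ equal to the positive and negative parts of $L^{-1}x1(|x|\le L)\,q(dx)$. All three measures are at most $q$. Let $g$ be the numerator of $\delta=\delta_{q,N}$. On any interval $I$ of length $r_0$, both $f_q$ and $g/L$ are then signed sums of a bounded number of monotone functions $a_i$ with $0\le a_i\le Cf_q$.

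Take $y,y'\in I$, labelled so that $f_q(y')\ge f_q(y)$. Then
$$
\delta(y')-\delta(y)=\frac{g(y')-g(y)-\delta(y)\{f_q(y')-f_q(y)\}}{f_q(y')+\rho}.
$$
Since $|\delta|\le L$, it follows that
$$
|\delta(y')-\delta(y)|\le CL\sum_i\frac{|a_i(y')-a_i(y)|}{\max\{a_i(y),a_i(y')\}+\rho}\le CL\sum_i\Big|\log\frac{a_i(y')+\rho}{a_i(y)+\rho}\Big|.
$$
Each $a_i$ is monotone and at most $C\sup m$, so the last expression telescopes along any partition of $I$. The variation on $I$ is thus at most $CL\log(1+C/\rho)\le C\ell^2$. Finally, $B$ is covered by $C\ell$ such intervals. ∎

*Proof of Theorem 2.* By Lemma S2, the total variation and the $L^1$ norm are at most $C\ell^3$ for $\psi_1$, and at most $C\ell^4$ for $\psi_2$. The density $m$ also has bounded variation. Together with (S3), this gives
$$
|\varphi_{\psi_1}(t)|\le\frac{C\ell^3}{1+|t|},\qquad|\varphi_{\psi_2}(t)|\le\frac{C\ell^4}{1+|t|},\qquad|\varphi_u(t)|+|\varphi_v(t)|\le\frac C{1+|t|}.
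$$
By (1),
$$
\int_{|t|\le N}\frac{dt}{(1+|t|)^2\lambda(t)}\le C\ell^3 .
$$
Apply Parseval's identity to the integrals in (S6). On $|t|\le N$ use the Cauchy–Schwarz inequality with weight $\lambda$, and on $|t|>N$ use the pointwise bounds. This gives
$$
\Big|\int\psi_1v\Big|\le C\ell^{9/2}\|v\|_k+\frac{C\ell^3}N,\qquad\Big|\int\psi_2u\Big|\le C\ell^{11/2}\varepsilon+\frac{C\ell^4}N .
$$
Now (S3) and (S6) prove the first claim, and (S1) proves the second. ∎

### S1.4 Proof of Theorem 4

We use Le Cam's two-point method, in a form that allows the loss to depend on $p$.

**Lemma S3.** *Let $p_+$ and $p_-$ have observed densities $f_\pm$ and posterior means $\delta_\pm$. If $\int(f_+^{1/2}-f_-^{1/2})^2\le2/N$, then every estimated rule $\widehat\delta$ satisfies*
$$
\max_\pm E_\pm\{\mathrm{Reg}(\widehat\delta,p_\pm)\}\ge2^{-7}\int|\delta_+-\delta_-|^2\min(f_+,f_-).
$$

*Proof.* The Hellinger affinity of the two sample densities is at least $(1-1/N)^N\ge1/4$. By the Cauchy–Schwarz inequality, their minimum has integral at least half the squared affinity, hence at least $1/32$. For any fixed rule, the two regrets sum to at least half the integral in the statement. Integrate this bound against the minimum of the sample densities and divide by two. ∎

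*Step 1: a function annihilated by the noise.* Since $U$ is not normal, there is a unit vector $\xi$ such that $\xi^{\mathrm T}U$ is not normal. By Assumption 4,
$$
M(z)=E\{\exp(-z\,\xi^{\mathrm T}U)\}
$$
is entire, of order at most $\gamma/(\gamma-1)$.

We use two classical results. By Hadamard's factorization theorem, an entire function of finite order without zeros is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two. Hence $M$ has a zero $\zeta$, of some multiplicity $J\ge1$. It is not real, because $M$ is positive on the real line.

Define
$$
h(x)=\mathrm{Re}\{(\xi^{\mathrm T}x)^{J-1}e^{\zeta\xi^{\mathrm T}x}\},\qquad H(y)=\mathrm{Re}\{M^{(J)}(\zeta)e^{\zeta\xi^{\mathrm T}y}\}.
$$
Differentiate the identity $E\{e^{z\xi^{\mathrm T}(y-U)}\}=e^{z\xi^{\mathrm T}y}M(z)$ at $z=\zeta$, first $J-1$ times and then $J$ times. This gives
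$$
E\{h(y-U)\}=0,\qquad E\{\xi^{\mathrm T}(y-U)\,h(y-U)\}=H(y). \tag{S7}
$$
The function $H$ is continuous and does not vanish identically on the unit ball. Fix a subset $\Omega$ of that ball, of positive volume, on which $|H|\ge c$.

Choose $\kappa\ge1$ such that $(1+|x|)\{1+|h(x)|\}\le e^{\kappa(1+|x|)}$ for all $x$. Then choose $r=r_N\ge2$ such that
$$
E\{e^{\kappa(1+3|U|)}1(|U|\ge r-1)\}\le N^{-2}. \tag{S8}
$$
By Assumption 4 we may take $r=C\ell^{1/\gamma}$, with $C$ depending only on $m$. If $U$ is bounded, we take $r$ constant.

*Step 2: two latent distributions.* Let $D_j$ be the centred ball of radius $jr$, and put
$$
S=D_3\setminus D_1,\qquad V=\mathrm{vol}(D_3),\qquad A=e^{\kappa(1+3r)},\qquad \bar h=\frac1{\mathrm{vol}(S)}\int_{D_1}h .
$$
Then $|h|\le A$ on $D_3$ and $|\bar h|\le A/2$. For $b\in[1/N,1]$, set
$$
\eta=\frac{(b/N)^{1/2}}{4AV},\qquad h_0=h1_{D_1}-\bar h1_S ,
$$
and let $\nu_\pm$ have densities
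$$
\frac bV1_S+2A\eta1_{D_1}\pm\eta h_0 .
$$
Since $2A\eta\le b/V$ and $\int h_0=0$, these are positive measures with the same total mass, which is at most $b$.

Let $\pi$ be any positive measure with finite second moment such that $\pi(D_1)=0$ and $p_\pm=\pi+\nu_\pm$ are probability measures. We claim that, for large $N$ and uniformly in $b$ and $\pi$, every estimated rule satisfies
$$
\max_\pm E_\pm\{\mathrm{Reg}(\widehat\delta,p_\pm)\}\ge e^{-Cr}(b/N)^{1/2}. \tag{S9}
$$

*Step 3: the observed densities are close.* We have $f_+-f_-=2\eta\,h_0*m$. By (S7), $h*m=0$. We can therefore write $h_0*m=\chi_1+\chi_2$, where
$$
\begin{aligned}
\chi_1&=-\{(h+\bar h)1_S\}*m, & \chi_2&=-(h1_{D_3^c})*m &&\text{on } D_2,\\
\chi_1&=-\bar h\,1_S*m, & \chi_2&=(h1_{D_1})*m &&\text{outside } D_2 .
\end{aligned}
$$
Everywhere, $|\chi_1|\le2A\,1_S*m$ and $f_++f_-\ge(b/V)\,1_S*m$. Hence
$$
\int\frac{(2\eta\chi_1)^2}{f_++f_-}\le\frac{16\eta^2A^2V^2}{b}=\frac1N .
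$$
Only noise values with $|U|\ge r$ contribute to $\chi_2$. For these, $h$ is evaluated at points of norm at most $3|U|$. Thus (S8) gives $\int|\chi_2|\le2VN^{-2}$.

If real numbers satisfy $x=x_1+x_2$ and $|x|\le z$ with $z>0$, then
$$
\frac{x^2}z=\frac{xx_1}z+\frac{xx_2}z\le\frac{x^2+x_1^2}{2z}+|x_2|,
$$
so $x^2/z\le x_1^2/z+2|x_2|$. Applying this pointwise,
$$
\int(f_+^{1/2}-f_-^{1/2})^2\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le\frac1N+\frac{8\eta V}{N^2}\le\frac2N .
$$

*Step 4: the posterior means differ.* On $D_1$, the measure $p_\pm$ coincides with the signed measure $p_\pm^\infty$ that has density $2A\eta\pm\eta h$ on all of $\mathbb R^d$. Put
$$
\mathcal E(y)=\sum_\pm\int_{D_1^c}(1+|x|)\,m(y-x)\,(p_\pm+|p^\infty_\pm|)(dx).
$$
By (S7),
$$
|f_\pm(y)-2A\eta|+\big|\xi^{\mathrm T}g_{p_\pm}(y)-2A\eta\,\xi^{\mathrm T}\{y-E(U)\}\mp\eta H(y)\big|\le\mathcal E(y). \tag{S10}
$$

If $|x|>r$ and $|x+U|\le1$, then $|U|\ge r-1\ge1$ and $|x|\le|U|+1$. The measures $p_\pm$ have mass one, and $|p_\pm^\infty|$ have densities at most $C(1+|h|)$. Hence (S8) gives
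$$
\int_{|y|\le1}\mathcal E(y)\,dy\le CN^{-2}.
$$
By Markov's inequality, $\mathcal E\le CN^{-2}$ on a subset $\Omega'\subset\Omega$ with at least half the volume of $\Omega$.

Since $r=o(\ell)$ and $b\ge1/N$, we have $\eta\ge N^{-1-o(1)}$. So $\mathcal E=o(\eta)$ uniformly on $\Omega'$. There, (S10) gives $f_\pm\ge A\eta$ and
$$
\xi^{\mathrm T}\delta_\pm(y)=\xi^{\mathrm T}\{y-E(U)\}\pm\frac{H(y)}{2A}+o(1/A).
$$
Consequently,
$$
\int|\delta_+-\delta_-|^2\min(f_+,f_-)\ge \frac{c\,\eta}{A}\ge e^{-Cr}(b/N)^{1/2}.
$$
Step 3 and Lemma S3 now prove (S9).

*Step 5: conclusion.* Translating the latent distribution translates both the data and the posterior mean. Thus (S9) also holds when the construction is centred at $4r\xi$. The measures $\nu_\pm$ are then supported in $\{r\le|x|\le7r\}$.

Take $\pi$ to be an atom at the origin and $b=e^{-7r/K}$. Then $p_\pm\in\mathcal P_K$, and $b\ge1/N$ for large $N$. Parts (i) and (iii) follow from (S9). The choice $b=\exp(-49r^2/K^2)$ proves Remark 2.

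For (ii), choose sample sizes $N_1<N_2<\cdots$, with $N_1$ large, whose radii satisfy $r_j\ge j$ and $r_{j+1}>7r_j$. Let $\nu_{j,\pm}$ be the translated measures for $N_j$ with $b_j=2^{-j}e^{-7r_j/K}$. Their supports are disjoint for different $j$.

For a sign sequence $\sigma$, let $p_\sigma$ be $\sum_{j\ge1}\nu_{j,\sigma_j}$ plus an atom at the origin carrying the remaining mass. Then $p_\sigma\in\mathcal P_K$. Two sequences that differ only in coordinate $j$ give a pair to which (S9) applies at sample size $N_j$.

Draw the signs independently and uniformly. For each $j$, with probability at least $1/2$, the expected regret at $p_\sigma$ with $N_j$ observations is at least $e^{-Cr_j}N_j^{-1/2}$. By the reverse Fatou lemma, some $\sigma$ has this property for infinitely many $j$. ∎

### S1.5 Proof of Proposition 1

An invertible linear change of coordinates alters $K$ and the regret only by constant factors, and a known mean can be subtracted from the observations. We may therefore take $U=Z+Q$. Here $Z$ is standard normal and $Q$ is an independent Poisson variable with mean $\omega$. In the normal case, $Q$ and all terms involving $\omega$ are omitted.

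*Upper bound.* The density $f=f_p$ is a mixture of translates of the standard normal density. Tweedie's formula and the Poisson identity $j\,\mathrm{pr}(Q=j)=\omega\,\mathrm{pr}(Q=j-1)$ give
$$
\chi(y):=f(y)E(U\mid\widetilde W=y)=-\nabla f(y)+\omega f(y-1).
$$

We first bound $f$ near a point. We have $E(e^{|Z|^2/2}\mid\widetilde W=y)\le1/f(y)$. Let $z\in\mathbb C^d$ have all coordinates of modulus at most $8\ell^{-1/2}$. From $|z||Z|\le|Z|^2/(2\ell)+\ell|z|^2/2$ and Jensen's inequality,
$$
|f(y+z)|\le Cf(y)E(e^{|z||Z|}\mid\widetilde W=y)\le Cf(y)^{1-1/\ell}\le C\{f(y)+N^{-1}\}. \tag{S11}
$$
Consider the cube $y+\ell^{-1/2}[-1,1]^d$ and the Taylor polynomial of $f$ at $y$ of degree $\lceil\ell\rceil$ in each coordinate. By Cauchy's estimates, its error on the cube is at most $CN^{-2}\{f(y)+N^{-1}\}$.

Estimate $f(y)$ and $\nabla f(y)$ by the value and gradient at $y$ of the Legendre series density estimator of that degree on this cube. Call the estimates $\widehat f(y)$ and $\widehat{\nabla f}(y)$. They are sample averages of functions supported on the cube and bounded by $C\ell^C$, and they reproduce polynomials of the given degree. The Taylor bound controls their bias and (S11) controls their variance. Hence
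$$
E|\widehat f(y)-f(y)|^2+E|\widehat{\nabla f}(y)-\nabla f(y)|^2\le C\ell^C\{f(y)+N^{-1}\}/N. \tag{S12}
$$

Put $\widehat\chi(y)=-\widehat{\nabla f}(y)+\omega\widehat f(y-1)$ and
$$
\widehat\delta(y)=y-\Pi\{\widehat\chi(y)/\widehat f(y)\},
$$
where $\Pi$ is the projection onto the centred ball of radius $2\ell$. The ratio is set to zero if $\widehat f(y)\le0$. With $B$ as in Section S1.3, let
$$
\Gamma=\{y\in B: f(y)\ge1/N,\ E(|Z|+Q\mid\widetilde W=y)\le2\ell\}.
$$

For $y\in\Gamma$ we have $|\chi(y)|\le2\ell f(y)$ and $\omega f(y-1)\le2\ell f(y)$. Treating the cases $|\widehat f-f|\le f/2$ and $|\widehat f-f|>f/2$ separately gives
$$
|\widehat\delta-\delta_p|\le C(|\widehat\chi-\chi|+\ell|\widehat f-f|)/f\quad\text{on }\Gamma .
$$
By (S12), $E\int_\Gamma|\widehat\delta-\delta_p|^2f\le C\ell^C\,\mathrm{vol}(B)/N$.

Jensen's and Markov's inequalities, applied to $e^{|Z|+Q}$, give $\mathrm{pr}(\widetilde W\notin\Gamma)\le\mathrm{vol}(B)/N+CN^{-2}$. Therefore
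$$
\int_{\Gamma^c}|\widehat\delta-\delta_p|^2f\le16\ell^2\,\mathrm{pr}(\widetilde W\notin\Gamma)+2E\{|U|^21(|U|>2\ell)\}\le C\ell^C/N .
$$
This proves the upper bound.

*Lower bound.* For standard normal noise, let $p_\pm$ be normal with mean $\pm N^{-1/2}e_1$ and covariance $\tau^2I_d$. For small fixed $\tau$ and large $N$, both lie in $\mathcal P_K$. The observed densities satisfy the hypothesis of Lemma S3, and $\int\min(f_+,f_-)\to1$. The posterior means differ by the constant $2N^{-1/2}e_1/(1+\tau^2)$. Lemma S3 gives $\mathcal R_N\ge c/N$. ∎

### S1.6 Proof of Theorem 5

For normal noise, apply Proposition 1. Otherwise, Theorem 4(i) gives $\mathcal R_N\ge N^{-1/2-o(1)}$, because $\gamma>1$. The convMMD denoiser has worst-case expected regret at most $N^{-1/2+o(1)}$, by Theorem 2 under Assumption 2 and by Theorem 3 under Assumption 3. ∎
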